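\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Reusing the Noise: Private Nonconvex Optimization\\ at the Convex Rate for Concentrated Data}
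\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private gradient methods pay for privacy at every step. With $N$ records in dimension $d$, the best published guarantee for a general smooth nonconvex objective in high dimension is a gradient norm of order $\rho^{2/3}$, where $\rho=\sqrt d/(N\epsilon)$. Convex problems admit $\rho$. We show that the convex rate can be attained with no structural assumption on the objective beyond smoothness. We allow unbounded gradients and arbitrarily heterogeneous clients. In exchange, we assume that the sampling noise is concentrated in a known Euclidean geometry of any dimension. This holds, for example, for Gaussian noise whose covariance kernel has a known upper bound. Our method is $(\epsilon,\delta)$-differentially private on every dataset. Under the assumption it reaches gradient norm $\widetilde\cO(1/\sqrt N+\rho)$, which is optimal up to logarithms. The proof has two parts. A cascade of clipped error-feedback loops lets one draw of noise serve $Q$ adaptive queries at a cost polylogarithmic in $Q$. A release mechanism then charges privacy only for the length of the output. The release step takes exponential time, and the rate for worst-case data remains open.
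\end{abstract}

\section{Introduction}

Gradient clipping is the standard way to make training differentially private (DP) \cite{abadi}. Khirirat et al.~\cite{clip21} showed that error feedback removes its bias on heterogeneous clients: their method \algname{Clip21-GD} converges like gradient descent, with no bound on the gradients. Behind that work lies a statistical question. How accurately can a smooth nonconvex model be trained privately, and must the accuracy get worse when training takes more steps?

\subsection{The problem}
Each of $n$ clients holds $m$ records, and $N\eqdef nm$. The records are independent, and those of client $i$ have an unknown law $P_i$. For a loss $F(x,z)$ we consider
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\Big[f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x)\eqdef\E_{z\sim P_i}F(x,z),
\end{equation}
where $\nabla f_i(x)=\E_{z\sim P_i}\nabla F(x,z)$. We are given $x_0,L,\Delta$ such that
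\begin{equation}\label{eq:smooth}
\norm{\nabla f(x)-\nabla f(x')}\le L\norm{x-x'}\quad\text{for all }x,x',\qquad f(x_0)-\inf f\le\Delta .
\end{equation}
The functions $f_i$ need not be convex, Lipschitz, or similar to each other. The goal is a point $\hat x$ with small $\norm{\nabla f(\hat x)}$.

Except in Section~\ref{sec:local}, the server is trusted and publishes only $\hat x$. We require $(\epsilon,\delta)$-DP: for \emph{all} datasets $D,D'$ that differ in one record and all sets $E$,
\[
\Pr[\hat x(D)\in E]\le e^\epsilon\Pr[\hat x(D')\in E]+\delta .
\]
Throughout, $0<\epsilon<1$ and $0<\delta\le1/20$. We write $\ell\eqdef\log(1/\delta)$ and $\rho\eqdef\sqrt d/(N\epsilon)$. The letters $c,C$ denote absolute constants, $\widetilde\cO$ hides logarithms, and $\clip_\tau$ is the projection onto the centered ball of radius $\tau$.

\subsection{Private optimization with gradient clipping}
Clipped gradient descent with fresh Gaussian noise reaches empirical gradient norm $\rho^{1/2}$ \cite{wang}. Privatizing gradient differences improves this to $\rho^{2/3}$ \cite{arora,tran,diff2}. The published lower bound is $\rho$, and it comes from convex problems \cite{arora}. The gap arises from composition: a nonconvex descent path can be long, and each part of it uses up some of the privacy budget. The rate $\rho$ has been reached under conditions on the landscape, such as the Kurdyka--\L ojasiewicz (KL) inequality or quasar-convexity \cite{menart,luw}. See Table~\ref{tab:rates}.

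\begin{table}[t]
\centering\small
\caption{Gradient norm with a trusted server, omitting logarithms and problem constants. The assumptions of the last row are not comparable with those of the other rows.}\label{tab:rates}
\begin{tabular}{llcl}
\toprule
Method & Assumption beyond smoothness & Empirical rate & Comment\\
\midrule
\algname{DP-GD} \cite{wang} & bounded gradients & $\rho^{1/2}$ & \\
Gradient differences \cite{arora,tran,diff2} & bounded gradients & $\rho^{2/3}$ & population: $N^{-1/3}+\rho^{1/2}$ \cite{arora}\\
Warm start \cite{luw} & bounded gradients and domain & $d^{1/6}\rho$ & exponential time\\
Warm start \cite{luw} & bounded gradients, KL & $\rho$ & benign landscape\\
\midrule
\algname{DP-Reuse-GD} (new) & Assumption~\ref{as:noise} & $\rho$ & population: $N^{-1/2}+\rho$;\\
Theorems~\ref{thm:main} and~\ref{thm:erm} & & & exponential time\\
\bottomrule
\end{tabular}
\end{table}

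\subsection{The noise model}
We leave the landscape arbitrary and make an assumption on the sampling noise. Call a random vector $z\in\R^p$ \emph{concentrated} if every $1$-Lipschitz function $\phi:\R^p\to\R$ satisfies
\begin{equation}\label{eq:conc}
\E\exp\big(\lambda(\phi(z)-\E\phi(z))\big)\le\exp(\lambda^2/2)\qquad\text{for all }\lambda\in\R.
\end{equation}
Gaussian vectors with covariance at most $I$ are concentrated. So are $1$-strongly log-concave vectors and their $1$-Lipschitz images \cite{ledoux}. Condition \eqref{eq:conc} puts no restriction on the mean.

\begin{assumption}\label{as:noise}
Records are vectors in $\R^p$, where $p$ is arbitrary, and every $P_i$ is concentrated. There are public maps $b(x)\in\R^d$ and $A(x)\in\R^{d\times p}$ such that
\[
\nabla F(x,z)=b(x)+A(x)z,\qquad\norm{A(x)}_F\le G .
\]
This is needed only on the finite public set $\cX$ on which the method evaluates gradients.
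\end{assumption}

Here $G$ is the usual noise level, since the assumption implies $\E\norm{\nabla F(x,z)-\nabla f_i(x)}^2\le G^2$. None of our bounds depends on $p$. As a result, the affine form places no restriction on $f$, as the next example shows.

\begin{example}[Arbitrary objectives with Gaussian noise]\label{ex:field}
Let the $f_i$ be arbitrary and unknown. Suppose that each record of client $i$ is a function $f_i+W$, where $\nabla W$ is a centered Gaussian field. Its covariance may be unknown and may depend on $i$. We require only that it be dominated, in the positive semidefinite order, by a known kernel $\Sigma$ with $\operatorname{tr}\Sigma(x,x)\le G^2/2$.

Let $M$ be the block matrix $(\Sigma(x,x'))_{x,x'\in\cX}+\frac{G^2}{2d}I$. Encode a record by stacking its gradients over $\cX$ and multiplying by $M^{-1/2}$. The result $z$ is Gaussian with covariance at most $I$. Assumption~\ref{as:noise} holds with $b=0$ and with $A(x)$ equal to the block row of $M^{1/2}$ indexed by $x$, because $\norm{A(x)}_F^2=\operatorname{tr}M_{xx}\le G^2$.
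\end{example}

\begin{example}[Nonlinear least squares]
Let $F(x,z)=\frac12\norm{\varphi(x)-z}^2$ for a differentiable model $\varphi:\R^d\to\R^p$. Then $A(x)=-D\varphi(x)^\top$ is public. The assumption asks for concentrated signals $z$ and for $\norm{D\varphi(x)}_F\le G$.
\end{example}

\subsection{Why a single noisy average is not enough}\label{sec:obstacles}
Let $\theta\eqdef\frac1n\sum_i\E_{P_i}z$, so that $\nabla f(x)=b(x)+A(x)\theta$. To avoid composition, one could perturb the average record once, by noise of order $\rho$ per coordinate, and compute all gradients from the result $y$. Two things go wrong. First, $y$ is not private: a record deviates from its mean by as much as $\sqrt p$, and $p$ may be exponential in $d$. Second, $y$ is not accurate for queries that depend on earlier answers.

\begin{example}\label{ex:overfit}
Let $y=\theta+sg$ with $g\sim\cN(0,I_p)$, and answer a unit query $a$ by $\ip{a}{y}$. An analyst who knows $\theta$ first queries $Q-1$ coordinates and so learns $g$ on them. The last query is the normalized restriction of $g$ to these coordinates. Its error is about $s\sqrt Q$, whereas a fixed query has error about $s$.
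\end{example}

In gradient descent the queries are the rows of $A(x_k)$, and $x_k$ depends on the earlier answers. A guarantee that holds for all $A$ and $\theta$ must therefore withstand this kind of overfitting.

\section{Summary of Contributions}

We remove the two obstacles separately and then combine the solutions.

\subsection{\algname{Reuse-Avg}: Error feedback for adaptive average estimation}
\algname{Reuse-Avg} (Algorithm~\ref{alg:reuse}) takes $\cO(\log Q)$ independent sub-Gaussian estimates of $\theta$, each with noise level $s$. It answers $Q$ adaptive unit queries with error $\cO(s\log^{3/2}Q)$, in any dimension and in polynomial time (Theorem~\ref{thm:reuse}). Each estimate is checked against the next one and corrected by clipped error feedback. The number of corrections halves from one level to the next, so the last estimate is never overfitted.

\subsection{\algname{Release}: Paying only for the output}
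Suppose that an algorithm reads the average record plus Gaussian noise and outputs $H$ bits. \algname{Release} (Algorithm~\ref{alg:release}) makes it DP on all datasets. If the noise is $\widetilde\cO(\sqrt H/(N\epsilon))$ per coordinate, then on concentrated data it preserves the algorithm's high-probability guarantees (Theorems~\ref{thm:privacy} and~\ref{thm:utility}). The output length thus replaces the dimension $p$ in the Gaussian mechanism.

\subsection{\algname{DP-Reuse-GD}: The convex rate for nonconvex objectives}
Together, the two tools privatize any first-order method that tolerates inexact gradients, and the number of steps enters only through logarithms (Theorem~\ref{thm:any}). For problem \eqref{eq:main} we obtain, with probability at least $1-\delta$,
\[
\norm{\nabla f(\hat x)}=\widetilde\cO\bigg(\frac{G}{\sqrt N}+\frac{G\sqrt d}{N\epsilon}\bigg).
\]
This is our main result (Theorem~\ref{thm:main}). It holds in every dimension, depends on $L$ and $\Delta$ only logarithmically, and does not depend on the heterogeneity. It is optimal up to logarithms already for quadratics (Proposition~\ref{prop:lower}).

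\subsection{Extension 1: Empirical objectives}
For identically distributed records, the empirical gradient norm can be made $\widetilde\cO(G\rho)$ (Theorem~\ref{thm:erm}). This is also optimal up to logarithms.

\subsection{Extension 2: Worst-case records and an untrusted server}
For arbitrary records of norm at most $B$, one private message per client gives empirical gradient norm $\widetilde\cO(GB/(\sqrt n\,m\epsilon))$ in polynomial time (Theorem~\ref{thm:local}).

\section{Related Work}

\subsection{Relation to literature on error feedback}
Our shift update is a one-dimensional version of \algname{Clip21-Avg} \cite{clip21}, which derives from \algname{EF21} \cite{ef21}. Later work adds stochastic gradients, local privacy and Byzantine robustness to \algname{Clip21} \cite{islamov,islamov2}. In those methods the shift removes clipping bias, and privacy noise is drawn afresh in each round. In ours, the shift removes the part of a reused noise vector that the iterates have discovered.

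\subsection{Relation to literature on private nonconvex optimization}
Lowy, Ullman and Wright \cite{luw} ask whether the rate $\rho^{2/3}$ can be improved, and they improve it on bounded domains when $d<N\epsilon$. The exponent $2/3$ is also the benchmark without a trusted server \cite{lgr} and in recent work on second-order stationarity \cite{xu}. Adding one random function to the objective \cite{hall} and correlating the noise across steps \cite{ftrl} are established ideas. Both make the whole noisy object private, whereas we protect only the output. Amplification by iteration \cite{fmtt} also benefits from hiding the iterates, but it needs nonexpansive updates.

\subsection{Relation to literature on adaptive data analysis}
Example~\ref{ex:overfit} is the standard attack in this area. Adding independent noise to each answer reduces the loss to a factor $Q^{1/4}$ \cite{russo}. For general statistical queries a polynomial loss is unavoidable \cite{su}. That lower bound does not apply here, because we know a Euclidean geometry in which the data are sub-Gaussian. Our proof borrows the counting of corrections from the Ladder and the reusable holdout \cite{ladder,holdout}. It also uses a perceptron-type potential, as in iterative query release \cite{gru}. What we add is the cascade, in which each holdout is protected by the next.

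\subsection{Relation to literature on stability-based privacy}
Lemma~\ref{lem:lip} is a form of the Gaussian level-one inequality. The same principle bounds Fisher information under communication constraints \cite{bho}. Ghazi et al.~\cite{ghazi} turn stability under deletions into worst-case privacy. Our test is an instance of propose-test-release \cite{ptr}, and testing a ratio of total weights follows Brown et al.~\cite{brown}. Reductions from robustness to privacy \cite{auz,hkmn} must tolerate about $d/\epsilon$ corrupted records. These move the gradient by about $Gd/(N\epsilon)$ once $A(x)$ has a singular value of order $G$. We need stability only under $\cO(\ell/\epsilon)$ exchanges of genuine records.

\section{Error Feedback for Adaptive Average Estimation}\label{sec:reuse}

Fix $\theta\in\R^p$. An analyst asks at most $Q$ queries, each a unit vector in $\R^p$. A query may depend on $\theta$ and on all earlier answers. We hold independent estimates $y^j=\theta+\xi^j$ for $j=1,\dots,J$, whose errors satisfy
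\begin{equation}\label{eq:subg}
\E\exp\ip{u}{\xi^j}\le\exp(s^2\norm{u}^2/2)\qquad\text{for all }u\in\R^p .
\end{equation}
For a failure probability $\beta\in(0,1)$ we set
\begin{equation}\label{eq:Jtau}
J\eqdef\lceil\log_2Q\rceil+1,\qquad\tau\eqdef4s\sqrt{\log(8QJ^2/\beta)} .
\end{equation}

\begin{algorithm}[h]
\caption{\algname{Reuse-Avg} (Error Feedback for Adaptive Average Estimation)}\label{alg:reuse}
\begin{algorithmic}[1]
\STATE \textbf{Input:} estimates $y^1,\dots,y^J\in\R^p$; threshold $\tau>0$
\STATE $e^j=y^j-y^{j+1}$ and $v^j=0$ for $j=1,\dots,J-1$
\FOR{each query $a$}
\FOR{$j=1,\dots,J-1$}
\WHILE{$|\ip{a}{e^j-v^j}|>\tau$}
\STATE $v^j\leftarrow v^j+\clip_\tau\big(\ip{a}{e^j-v^j}\big)\,a$ \hfill(a \emph{correction} at level $j$)
\ENDWHILE
\ENDFOR
\STATE Answer $\langle a,\,y^1-\sum_jv^j\rangle$, rounded to the nearest multiple of $\tau$
\ENDFOR
\end{algorithmic}
\end{algorithm}

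\subsection{The extended run}
For the analysis we add a level $J$, with $e^J\eqdef y^J-\theta$ and its own shift $v^J$. It is treated like the other levels, and $v^J$ is included in the answers. We call this the \emph{extended run}. Its answers are always accurate, because
\begin{equation}\label{eq:telescope}
y^1-\sum_{j=1}^Jv^j-\theta=\sum_{j=1}^J(e^j-v^j),
\end{equation}
and after the corrections each summand has inner product at most $\tau$ in absolute value with the query. The extended run uses the unknown $\theta$. However, it coincides with Algorithm~\ref{alg:reuse} if level $J$ makes no correction.

Let $U_j$ be the total number of corrections at levels $j,\dots,J$ in the extended run. Define
\[
\Phi_j(v)\eqdef\sum_{i=j}^J\Big(\ip{v^i}{e^i}-\tfrac12\norm{v^i}^2\Big).
\]

\begin{lemma}[Potential lemma]\label{lem:potential}
The final shifts of the extended run satisfy $\Phi_j(v)\ge U_j\tau^2/2$ for every $j$.
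\end{lemma}

\subsection{Accuracy of the answers}
By Lemma~\ref{lem:potential}, many corrections at levels $j,\dots,J$ force the shifts to be strongly correlated with $\xi^j,\dots,\xi^J$. But the run learns about these vectors only through the $U_{j-1}$ corrections at levels $j-1,\dots,J$. Comparing the two quantities gives the next result.

\begin{proposition}[No correction at the last level]\label{prop:decay}
Under \eqref{eq:subg} and \eqref{eq:Jtau}, with probability at least $1-\beta$ we have $U_1<Q$ and $U_j\le U_{j-1}/2$ for $j=2,\dots,J$. In particular, $U_J=0$.
\end{proposition}

\begin{theorem}[Accuracy]\label{thm:reuse}
Under \eqref{eq:subg} and \eqref{eq:Jtau}, with probability at least $1-\beta$, Algorithm~\ref{alg:reuse} answers every query $a$ to within $(J+\frac12)\tau$ of $\ip{a}{\theta}$.
\end{theorem}

\section{Private Release of a Short Output}\label{sec:release}

Let $\cA$ be a possibly randomized map from $\R^p$ to a finite set $\cX$. Suppose that $N$ records in $\R^p$ are divided into public groups of equal size $m'$. Fix $H\ge\log|\cX|+4\ell$ and set
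\begin{equation}\label{eq:params}
\kappa\eqdef\lceil12\ell/\epsilon\rceil,\qquad r\eqdef4\kappa,\qquad\sigma\eqdef\frac{700\sqrt{H\log N}}{N\epsilon}.
\end{equation}
We assume $m'\ge2r$. Note that $48\ell/\epsilon\le r\le50\ell/\epsilon$.

\subsection{Output probabilities are log-Lipschitz}
For $y\in\R^p$ and $x\in\cX$, let $p_y(x)\eqdef\Pr[\cA(y+\sigma g)=x]$, where $g\sim\cN(0,I_p)$.

\begin{lemma}\label{lem:lip}
For every $x$, the function $y\mapsto\log(p_y(x)+e^{-H})$ is $(\sqrt{2H}/\sigma)$-Lipschitz.
\end{lemma}

Replacing a record may move the average by about $\sqrt p/N$. Yet if the old and new records are independent draws from the same concentrated law, a $1$-Lipschitz function of the average changes by only about $1/N$. The function in Lemma~\ref{lem:lip} therefore changes by about $\sqrt H/(\sigma N)\le\epsilon$. It remains to turn this typical behavior into privacy for all datasets.

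\subsection{The mechanism}
Let $T$ be a set of at most $r$ record indices. Let $S(T)$ consist of the first $m'-r$ indices outside $T$ in each group, and let $\bar z_T$ be the average of the records in $S(T)$. For $0\le k\le r$ define
\[
q_T(x)\eqdef p_{\bar z_T}(x)+e^{-H},\qquad
h_k(x)\eqdef\max_{|T|\le k}\ \min_{T'\supseteq T,\ |T'|\le r}q_{T'}(x),\qquad
Z_k\eqdef\sum_{x\in\cX}h_k(x).
\]
Call the dataset \emph{$k$-safe} if $Z_k\ge\delta^2$ and $Z_{r-k}\le\delta^{-2}$.

\begin{algorithm}[h]
\caption{\algname{Release}$(\cA)$}\label{alg:release}
\begin{algorithmic}[1]
\STATE Let $k^\star$ be the least $k\le\kappa$ for which the dataset is $k$-safe, or $k^\star=\kappa$ if there is none
\STATE If $k^\star+\mathrm{Laplace}(2/\epsilon)>\kappa/2$, output $\perp$
\STATE Otherwise output $x\in\cX$ with probability proportional to $w(x)\eqdef\max_{0\le k\le3\kappa}e^{-\epsilon k/4}h_k(x)$
\end{algorithmic}
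\end{algorithm}

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
For every $\cA$, Algorithm~\ref{alg:release} is $(\epsilon,\delta)$-DP on all datasets.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:utility}
Let the records of $D$ be independent, concentrated, and identically distributed within each group. Let $\hat x$ be the output of Algorithm~\ref{alg:release}. For every measurable set $E$ of dataset--output pairs,
\[
\Pr\big[\hat x=\perp\ \text{or}\ (D,\hat x)\in E\big]\le2\delta^{-2}\Pr\big[(D,\cA(\bar z_\emptyset+\sigma g))\in E\big]+6\delta^2 .
\]
\end{theorem}

A bound on the covariance would not suffice here. Suppose that each record is $\pm\sqrt p$ times a random coordinate vector, with $p$ very large. The noisy average then reveals the coordinates that occur, and $\cA$ can name one with $\log_2p$ bits. No private algorithm with $\delta\ll1/N$ can do so.

\section{Private Distributed Optimization}\label{sec:opt}

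\subsection{Arbitrary first-order methods}
Let $\cM$ be a deterministic method that asks for at most $K$ gradients. Suppose that its query points and its output lie in a finite public set $\cX$, whatever answers it receives. Call $x$ an \emph{$\alpha$-valid output} if $\cM$ returns $x$ in some run in which every answer is within $\alpha$ of the true gradient $\nabla f$.

Fix $H\ge\log|\cX|+4\ell$ and let $\Lambda\eqdef\log(NdK/\delta)$. Take $\sigma$ from \eqref{eq:params}, and take $J$ and $\tau$ from \eqref{eq:Jtau} with
\begin{equation}\label{eq:choice}
Q=dK,\qquad\beta=\delta^4,\qquad s^2=2J/N+J^2\sigma^2 .
\end{equation}
Set $\alpha\eqdef(J+1)\tau G$. We assume that $J$ divides $m$. Otherwise each client drops fewer than $J$ records, which changes only constants.

\begin{algorithm}[h]
\caption{\algname{DP-Reuse}$(\cM)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Split the records of each client into $J$ equal batches; these $nJ$ batches are the groups
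\STATE Embed each record of batch $j$ in the $j$th block of $(\R^p)^J$, with zeros in the other blocks
\STATE Define $\cA(Y)$ for $Y=(Y^1,\dots,Y^J)$ as follows. Start \algname{Reuse-Avg} with $y^j=JY^j$ and run $\cM$. When $\cM$ queries $x$, submit the normalized nonzero rows of $A(x)$, multiply the answers by the row norms, add $b(x)$, and pass the result to $\cM$. Return the output of $\cM$.
\STATE Output \algname{Release}$(\cA)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Private simulation]\label{thm:any}
Let $m\ge C\Lambda^2/\epsilon$. Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP on all datasets. Under Assumption~\ref{as:noise}, it returns an $\alpha$-valid output of $\cM$ with probability at least $1-\delta$, and
\[
\alpha\le CG\bigg(\frac{\Lambda^2}{\sqrt N}+\frac{\Lambda^3\sqrt H}{N\epsilon}\bigg).
\]
\end{theorem}

\subsection{Stationary points}\label{sec:gd}
We apply Theorem~\ref{thm:any} to normalized gradient descent on a grid. Set
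\[
K\eqdef\lceil2L\Delta N^2/G^2\rceil+1,\qquad H\eqdef d\log(13K)+4\ell .
\]
These values determine $\alpha$, and $\alpha\ge G/N$. Let $\gamma\eqdef\alpha/L$, and let $\cX$ consist of the points of the grid $x_0+\frac{\gamma}{2\sqrt d}\mathbb Z^d$ within distance $\frac54K\gamma$ of $x_0$. Given the answer $g_k$ at $x_k$, the method returns $x_k$ if $\norm{g_k}\le4\alpha$. Otherwise it moves to
\begin{equation}\label{eq:gd}
x_{k+1}=\text{the grid point nearest to }\ x_k-\gamma\,g_k/\norm{g_k}.
\end{equation}
If it has not stopped after $K$ queries, it returns $x_0$. We call Algorithm~\ref{alg:main} with this $\cM$ \algname{DP-Reuse-GD}.

\begin{lemma}[Descent lemma]\label{lem:descent}
We have $|\cX|\le(13K)^d$. If \eqref{eq:smooth} holds and $\alpha\ge G/N$, then every $\alpha$-valid output $x$ of method \eqref{eq:gd} satisfies $\norm{\nabla f(x)}\le5\alpha$.
\end{lemma}

\begin{theorem}[Convergence result]\label{thm:main}
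Let $m\ge C\Lambda^2/\epsilon$. \algname{DP-Reuse-GD} is $(\epsilon,\delta)$-DP on all datasets. Under \eqref{eq:smooth} and Assumption~\ref{as:noise}, with probability at least $1-\delta$ it returns a point $\hat x$ with
\[
\norm{\nabla f(\hat x)}\le CG\bigg(\frac{\Lambda^2}{\sqrt N}+\frac{\Lambda^{7/2}\sqrt d}{N\epsilon}\bigg),
\qquad\text{where}\quad\Lambda\le C\log\frac{Nd\,(2+L\Delta/G^2)}{\delta}.
\]
\end{theorem}

\subsection{Optimality}
Let $\hat f$ be the average of $F(\cdot,z)$ over all $N$ records. The next bound is the usual fingerprinting bound for mean estimation \cite{buv,klsu}. We prove it in the form that we need.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\delta\le\epsilon/\sqrt d$ and $L\Delta\ge15G^2(\rho^2+1/N)$. Let $x_0=0$ and $F(x,z)=\frac L2\norm x^2-\frac G{\sqrt d}\ip zx$. For every $(\epsilon,\delta)$-DP algorithm there is a $\theta\in\R^d$ with the following property. If all $P_i$ equal $\cN(\theta,I_d)$, then with probability at least $1/3$ both $f$ and $\hat f$ satisfy \eqref{eq:smooth}, and
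\[
\|\nabla\hat f(\hat x)\|\ge cG\rho,\qquad\norm{\nabla f(\hat x)}\ge cG\big(N^{-1/2}+\rho\big).
\]
\end{proposition}

The condition on $L\Delta$ excludes only the case in which $x_0$ is already accurate enough, since $\norm{\nabla f(x_0)}\le\sqrt{2L\Delta}$.

\subsection{Empirical objectives}
In the last two results, $K$ and $\Lambda$ are as in Section~\ref{sec:gd}.

\begin{theorem}\label{thm:erm}
Let $n=1$ and $N\ge100\ell/\epsilon$. There is an $(\epsilon,\delta)$-DP algorithm for which, under Assumption~\ref{as:noise}, the following holds with probability at least $1-\delta$: if $\hat f$ satisfies \eqref{eq:smooth}, then $\|\nabla\hat f(\hat x)\|\le CG\Lambda^3\rho$.
\end{theorem}

\subsection{Worst-case records and an untrusted server}\label{sec:local}

\begin{theorem}\label{thm:local}
Let $\nabla F$ have the form in Assumption~\ref{as:noise}, and let the records be arbitrary vectors of norm at most $B$, where $B\ge1$. Suppose that $\hat f$ satisfies \eqref{eq:smooth}. There is a protocol in which each client sends one $(\epsilon,\delta)$-DP message and, with probability at least $1-\delta$,
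\[
\|\nabla\hat f(\hat x)\|\le\frac{CGB\Lambda^{5/2}}{\sqrt n\,m\,\epsilon}.
\]
On this event the server uses $\mathrm{poly}(n,p,d,K)$ arithmetic operations and at most $K$ evaluations of $A$ and $b$.
\end{theorem}

\section{Conclusions, Limitations and Extensions}

For noise that is concentrated in a known geometry, privately finding a stationary point of any smooth objective needs, up to logarithms, no more data than privately estimating one gradient. This also restricts possible lower bounds. Consider instances whose records are Gaussian around a hidden mean, with known covariance, and whose gradients are affine in the record. No prior on the mean and no choice of landscape can make such instances yield the exponent $2/3$ for unrestricted algorithms with a trusted server.

We have not determined the rate for worst-case Lipschitz losses. Our proof needs the known geometry to generate the noise and the corrections, and it needs concentration in the release step. The release step also enumerates $\cX$, so Theorems~\ref{thm:any}, \ref{thm:main} and~\ref{thm:erm} concern sample complexity and do not give a practical training method. Finally, the main result needs a trusted server and $\widetilde\cO(1/\epsilon)$ records per client. Gaussian noise with an entirely unknown covariance is the natural next case.

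\appendix
\part*{Appendix}

\section{Basic Inequalities and Useful Lemmas}

We use the standard bound $(2\pi e/d)^{d/2}$ on the volume of the unit ball in $\R^d$, and the following two facts.

\begin{lemma}\label{lem:tensor}
Let $z_1,\dots,z_k$ be independent and concentrated. Let $X=\phi(z_1,\dots,z_k)$, where $\phi$ is $c_i$-Lipschitz in its $i$th argument. Then $\E e^{\lambda(X-\E X)}\le\exp(\lambda^2\sum_ic_i^2/2)$ for all $\lambda\in\R$.
\end{lemma}
\begin{proof}
For fixed $z_1,\dots,z_{i-1}$, the conditional mean $\E[X\mid z_1,\dots,z_i]$ is a $c_i$-Lipschitz function of $z_i$. Apply \eqref{eq:conc} to it for $i=k,k-1,\dots,1$ in turn.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $y\sim\cN(\theta,\sigma^2I)$. Let $\zeta^1,\dots,\zeta^J\sim\cN(0,J\sigma^2I)$ be independent of each other and of $y$, with average $\bar\zeta$. Then the vectors $y^j=y+\zeta^j-\bar\zeta$ are independent with law $\cN(\theta,J\sigma^2I)$.
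\end{lemma}
\begin{proof}
They are jointly Gaussian with mean $\theta$. The covariance of $y^i$ and $y^j$ is $\big(\sigma^2+J\sigma^2(\mathbf 1_{i=j}-1/J)\big)I=J\sigma^2\mathbf 1_{i=j}I$.
\end{proof}

\section{Proofs for Section~\ref{sec:reuse}}

We may fix the analyst's random coins. Each correction lowers $|\ip{a}{e^j-v^j}|$ by $\tau$, so every loop terminates. By \eqref{eq:telescope}, every answer of the extended run is within $(J+\frac12)\tau$ of $\ip a\theta$.

\subsection{Proof of Lemma~\ref{lem:potential}}
A correction at level $i$ replaces $v^i$ by $v^i+\varsigma\tau a$, where $\varsigma\in\{\pm1\}$ and $\varsigma\ip{a}{e^i-v^i}>\tau$. It increases $\ip{v^i}{e^i}-\frac12\norm{v^i}^2$ by
\[
\varsigma\tau\ip{a}{e^i-v^i}-\tau^2/2>\tau^2/2 .
\]
The shifts start at zero, so summing over the corrections proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:decay}}

\begin{claim}\label{cl:tail}
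For fixed vectors $v^j,\dots,v^J$ and $t\ge0$, we have $\Pr[\Phi_j(v)\ge t]\le e^{-t/(4s^2)}$. The same bound holds conditionally on $y^1,\dots,y^{j-1}$.
\end{claim}
\begin{proof}
We have $e^i=\xi^i-\xi^{i+1}$ for $i<J$, and $e^J=\xi^J$. Hence
\[
\sum_{i=j}^J\ip{v^i}{e^i}=\ip{v^j}{\xi^j}+\sum_{i=j+1}^J\ip{v^i-v^{i-1}}{\xi^i}.
\]
This sum is independent of $y^1,\dots,y^{j-1}$. Let $V=\sum_{i\ge j}\norm{v^i}^2$. The squared norms of the coefficient vectors add up to at most $4V$. By independence and \eqref{eq:subg},
\[
\E e^{\lambda\Phi_j(v)}\le\exp(2\lambda^2s^2V-\lambda V/2).
\]
The right-hand side equals $1$ for $\lambda=1/(4s^2)$. Markov's inequality gives the claim.
\end{proof}

Put $\eta\eqdef e^{-\tau^2/(16s^2)}=\beta/(8QJ^2)$. We describe a correction by the index of its query, its level and its sign. There are then at most $(2QJ)^u$ lists of $u$ corrections.

\paragraph{Step 1: From level $j-1$ to level $j$.}
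Fix $2\le j\le J$ and condition on $y^1,\dots,y^{j-1}$. Given a list of corrections at levels $j-1,\dots,J$, we can replay the interaction. Levels $i\le j-2$ are executed as usual, because their vectors $e^i$ are known. The remaining levels follow the list. The answers are computed from $y^1$ and the shifts, and they determine the next queries.

Each list therefore determines fixed final shifts. The list that actually occurs yields the actual final shifts. If $U_{j-1}=u$ and $U_j>u/2$, then by Lemma~\ref{lem:potential} some list of length $u$ yields shifts with $\Phi_j(v)\ge u\tau^2/4$. Claim~\ref{cl:tail} and a union bound give
\[
\Pr[U_{j-1}=u,\ U_j>u/2]\le(2QJ\eta)^u=\big(\beta/(4J)\big)^u .
\]
If $U_{j-1}=0$, then $U_j=0$ by definition. Summing over $u\ge1$ shows that $\Pr[U_j>U_{j-1}/2]\le\beta/J$.

\paragraph{Step 2: The first level.}
The earlier answers determine the next query $a$. Its answer is a multiple of $\tau$ within $(J+\frac12)\tau$ of $\ip a\theta$, so it has at most $2J+2$ possible values. Hence the query sequence belongs to a fixed family of size at most $(2J+2)^Q$. The query sequence and the list of all corrections determine the final shifts. For $u\ge Q$, Lemma~\ref{lem:potential} and Claim~\ref{cl:tail} give
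\[
\Pr[U_1=u]\le(2J+2)^Q(2QJ)^u\eta^{2u}\le\big(\beta/(4J)\big)^u ,
\]
where we used $(2J+2)\eta\le1$. Thus $\Pr[U_1\ge Q]\le\beta/J$.

\medskip
A union bound over the $J$ events proves the first assertion. It implies $U_J<Q/2^{J-1}\le1$, so $U_J=0$. \qed

\subsection{Proof of Theorem~\ref{thm:reuse}}
If $U_J=0$, then $v^J=0$ throughout. By induction on the queries, Algorithm~\ref{alg:reuse} then gives the same answers as the extended run, and those answers are accurate. It remains to apply Proposition~\ref{prop:decay}. \qed

\section{Proofs for Section~\ref{sec:release}}

\subsection{Proof of Lemma~\ref{lem:lip}}
Let $\phi(y)=\Pr[\cA(y)=x]\in[0,1]$ and $P=p_y(x)=\E\phi(y+\sigma g)$. We may assume $P>0$, since otherwise $p_y(x)$ vanishes for all $y$. The derivative of $p_y(x)$ in a unit direction $u$ is $t/\sigma$, where $t=\E[\ip ug\phi(y+\sigma g)]$. Jensen's inequality for the probability density $\phi(y+\sigma g)/P$ gives
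\[
e^{\lambda t/P}\le\E\big[e^{\lambda\ip ug}\big]/P=e^{\lambda^2/2}/P .
\]
Choosing $\lambda=t/P$ yields $|t|\le P\sqrt{2\log(1/P)}$.

If $P\ge e^{-H}$, this is at most $P\sqrt{2H}$. If $P<e^{-H}$, it is at most $e^{-H}\sqrt{2H}$, because $P\sqrt{\log(1/P)}$ is increasing on $(0,e^{-1/2})$. In both cases $|t|\le\sqrt{2H}\,(P+e^{-H})$, which proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:privacy}}
Let $D$ and $D'$ differ in record $i$. We mark the quantities for $D'$ with a prime. By definition, $h_k$ is nondecreasing in $k$, so a $k$-safe dataset is also $(k+1)$-safe.

\begin{claim}\label{cl:interleave}
For $k<r$ we have $h_k\le h'_{k+1}$ and $h'_k\le h_{k+1}$.
\end{claim}
\begin{proof}
Let $T$ attain the maximum in $h_k(x)$, and use $T\cup\{i\}$ in the definition of $h'_{k+1}(x)$. If $T'\supseteq T\cup\{i\}$, then $i\notin S(T')$. Hence $q'_{T'}(x)=q_{T'}(x)\ge h_k(x)$. The second inequality is symmetric.
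\end{proof}

\paragraph{Step 1: The test.}
Suppose that $D$ is $k$-safe with $k<\kappa$. Claim~\ref{cl:interleave} gives $Z'_{k+1}\ge Z_k$ and $Z'_{r-k-1}\le Z_{r-k}$, so $D'$ is $(k+1)$-safe. Thus $k^\star$ has sensitivity $1$, and the test is $(\epsilon/2,0)$-DP. If $k^\star=\kappa$ on $D$, the test passes with probability $\frac12e^{-\epsilon\kappa/4}\le\delta$, and the privacy inequality follows. From now on we assume $k^\star<\kappa$ on $D$. Then both datasets are $\kappa$-safe.

\paragraph{Step 2: The sample.}
Let $W=\sum_xw(x)$. Being $\kappa$-safe gives $W\ge e^{-\epsilon\kappa/4}\delta^2$ and $Z_{3\kappa}\le\delta^{-2}$. By Claim~\ref{cl:interleave},
\[
w(x)\le e^{\epsilon/4}w'(x)+e^{-3\epsilon\kappa/4}h_{3\kappa}(x).
\]
The last term has total mass at most $e^{-\epsilon\kappa/2}\delta^{-4}W\le\delta^2W$. Exchanging the datasets and summing over $x$ gives $(1-\delta^2)W'\le e^{\epsilon/4}W$. Therefore the sampling distributions $\pi=w/W$ and $\pi'=w'/W'$ satisfy
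\[
(1-\delta^2)\,\pi(E)\le e^{\epsilon/2}\pi'(E)+\delta^2\qquad\text{for all }E\subseteq\cX .
\]
Hence $\pi(E)\le e^{\epsilon/2}\pi'(E)+2\delta^2$. The probabilities of passing and of failing the test each change by a factor of at most $e^{\epsilon/2}$. Since $2\delta^2\le\delta$, the algorithm is $(\epsilon,\delta)$-DP. \qed

\subsection{Proof of Theorem~\ref{thm:utility}}
We compare every $q_T$ with $q_\emptyset$ through
\[
R\eqdef\sum_{|T|\le r}\sum_{x\in\cX}\Big[\big(q_T(x)-\delta^{-1}q_\emptyset(x)\big)_++\big(q_\emptyset(x)-\delta^{-1}q_T(x)\big)_+\Big].
\]

\begin{claim}\label{cl:R}
$\E R\le\delta^5$.
\end{claim}
\begin{proof}
Fix $T$ and $x$, and condition on the records in $S(T)\cap S(\emptyset)$. The sets $S(T)\setminus S(\emptyset)$ and $S(\emptyset)\setminus S(T)$ are disjoint. They contain the same number of records from each group, and each has at most $r$ elements. Therefore $X=\log q_T(x)$ and $Y=\log q_\emptyset(x)$ are conditionally independent and identically distributed. Let $\mu$ be their conditional mean.

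Since $|S(T)|\ge N/2$, Lemma~\ref{lem:lip} shows that $X$ is $2\sqrt{2H}/(\sigma N)$-Lipschitz in each record. By Lemma~\ref{lem:tensor}, $\E e^{\lambda(X-\mu)}\le e^{\lambda^2\nu/2}$ for all $\lambda$, where
\[
\nu\eqdef\frac{8rH}{\sigma^2N^2}=\frac{8r\epsilon^2}{700^2\log N}\le\frac{\ell^2}{20\,r\log N}.
\]
The last step uses $r\epsilon\le50\ell$. Take $\lambda=\ell/(5\nu)\ge1$. We have $(e^X-e^{\ell+Y})_+\le e^{X+\lambda(X-Y-\ell)}$, so, still conditionally,
\[
\E(e^X-e^{\ell+Y})_+
\le e^{\mu}\exp\Big(-\lambda\ell+\frac\nu2\big((1+\lambda)^2+\lambda^2\big)\Big)
\le e^{\mu}e^{-\ell^2/(10\nu)}
\le N^{-2r}\,\E e^Y .
\]
The same bound holds with $X$ and $Y$ exchanged. Now remove the conditioning and sum over $x$ and $T$. We have $\sum_xq_\emptyset(x)\le1+\delta^4$, and there are at most $N^r$ sets $T$. Hence $\E R\le4N^{-r}$. This is at most $\delta^5$ because $r\ge48\ell$.
\end{proof}

By Markov's inequality, $R\le\delta^3$ with probability at least $1-\delta^2$. Fix such a dataset. We have $h_0=\min_Tq_T$ and $h_r\le\max_Tq_T$. It follows that
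\[
Z_0\ge\delta(1-R)\ge\delta/2,
\]
and that for every $E'\subseteq\cX$,
\[
\sum_{x\in E'}h_r(x)\le\delta^{-1}\big(p_{\bar z_\emptyset}(E')+\delta^4\big)+R\le\delta^{-1}p_{\bar z_\emptyset}(E')+2\delta^3 .
\]
Taking $E'=\cX$ gives $Z_r\le\delta^{-2}$, so the dataset is $0$-safe. The test then fails with probability $\frac12e^{-\epsilon\kappa/4}\le\delta^2$. Since $h_0\le w\le h_r$, the sample lies in $E'$ with probability at most $2\delta^{-2}p_{\bar z_\emptyset}(E')+4\delta^2$. Take $E'=\{x:(D,x)\in E\}$ and average over $D$. \qed

\section{Proofs for Section~\ref{sec:opt}}

\subsection{Proof of Theorem~\ref{thm:any}}
We have $J\le C\Lambda$ and $r\le50\Lambda/\epsilon$, so the groups have size $m/J\ge2r$. Changing one record changes one embedded record. Privacy therefore follows from Theorem~\ref{thm:privacy}.

The embedding is an isometry, so the embedded records satisfy the hypotheses of Theorem~\ref{thm:utility}. Consider $\cA$ on the input $Y=\bar z_\emptyset+\sigma g$. Then $y^j=JY^j$ is the average of the retained records of batch $j$, plus independent noise $\cN(0,J^2\sigma^2I)$. This average contains equally many records from each client, and at least $N/(2J)$ in total. So the $y^j$ are independent with mean $\theta$. By Lemma~\ref{lem:tensor} they satisfy \eqref{eq:subg} with $s$ as in \eqref{eq:choice}.

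At most $Q=dK$ rows are submitted, and each is determined by the earlier answers. By Theorem~\ref{thm:reuse}, with probability at least $1-\delta^4$ every gradient passed to $\cM$ has error at most $(J+\frac12)\tau\norm{A(x)}_F\le\alpha$. In that case $\cA(Y)$ is $\alpha$-valid. By Theorem~\ref{thm:utility}, the released output is $\alpha$-valid except with probability $8\delta^2\le\delta$. Finally,
\[
\alpha\le CG\Lambda^{3/2}s\le CG\Lambda^{3/2}\Big(\sqrt{\Lambda/N}+\Lambda\sqrt{H\Lambda}/(N\epsilon)\Big).
\]
\qed

\subsection{Proof of Lemma~\ref{lem:descent} and Theorem~\ref{thm:main}}
Rounding to the grid moves a point by at most $\gamma/4$. Each step $u=x_{k+1}-x_k$ thus has length at most $\frac54\gamma$, and all iterates lie in $\cX$. The grid cubes centered at the points of $\cX$ have disjoint interiors and lie in a ball of radius $\frac32K\gamma$. Comparing volumes gives $|\cX|\le(3\sqrt{2\pi e}\,K)^d\le(13K)^d$.

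Suppose that $\norm{g_k-\nabla f(x_k)}\le\alpha$ and $\norm{g_k}>4\alpha$. Then $\ip{g_k}{u}\le-\frac34\gamma\norm{g_k}\le-3\alpha\gamma$. By smoothness and $L\gamma=\alpha$,
\[
f(x_{k+1})-f(x_k)\le\ip{g_k}{u}+\alpha\norm u+\frac L2\norm u^2
\le\Big(-3+\frac54+\frac{25}{32}\Big)\alpha\gamma\le-\frac{\alpha^2}{2L}.
\]
Since $\alpha\ge G/N$, we have $K\alpha^2/(2L)>\Delta$. The method must therefore stop within $K$ queries, and at that point $\norm{\nabla f(x_k)}\le5\alpha$. This proves the lemma. Theorem~\ref{thm:main} follows from it and Theorem~\ref{thm:any}, because $H\le Cd\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Let $\omega^2=\rho^2+1/N$. Draw $\theta\sim\cN(0,\omega^2I)$ and $z_i=\theta+g_i$ for $i\le N$, with independent standard Gaussian $g_i$. Let $\bar z$ be the average record and $\hat\theta=L\sqrt d\,\hat x/G$. Then
\[
\nabla\hat f(\hat x)=\tfrac G{\sqrt d}(\hat\theta-\bar z),\qquad\nabla f(\hat x)=\tfrac G{\sqrt d}(\hat\theta-\theta).
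\]
Set $t=d/(120N\epsilon)$ and $X_i=\langle\clip_t(\hat\theta-\bar z),g_i\rangle$.

\paragraph{Step 1: The empirical gradient.}
Given the records, $\sum_ig_i$ has mean $N\bar z/(1+N\omega^2)$. The expected norm of this vector is at most $\sqrt d/\omega\le N\epsilon$. Hence
\begin{equation}\label{eq:fp1}
\textstyle\sum_i\E X_i\ge-tN\epsilon .
\end{equation}
Let $\hat\theta_i$ be the estimate obtained when $z_i$ is replaced by $0$. Let $X_i'=\langle\clip_t(\hat\theta_i-\bar z),g_i\rangle$, with the original $\bar z$. Both $|X_i|$ and $|X_i'|$ are at most $t\norm{g_i}$. Applying privacy to their positive and negative parts, conditionally on $\theta$ and the records, gives
\begin{equation}\label{eq:fp2}
\E X_i\le e^{-\epsilon}\E X_i'+(e^\epsilon-e^{-\epsilon})\E(X_i')_++2\delta t\sqrt d .
\end{equation}
Write $\hat\theta_i-\bar z=u-g_i/N$, where $u$ is independent of $g_i$. Since $\clip_t$ is a monotone operator, $X_i'\le\ip{\clip_t(u)}{g_i}$. Thus $\E(X_i')_+\le t/\sqrt{2\pi}$, and the last two terms of \eqref{eq:fp2} add up to at most $3\epsilon t$.

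The divergence of $\clip_t$ is nonnegative, and it equals $d$ inside the ball. Gaussian integration by parts therefore gives $\E X_i'\le-\frac dN\pi_i$, where $\pi_i=\Pr[\|\hat\theta_i-\bar z\|<t]$. Combining this with \eqref{eq:fp1} and \eqref{eq:fp2} yields $\frac1N\sum_i\pi_i\le4e/120$. One more use of privacy gives
\[
\Pr[\|\hat\theta-\bar z\|<t]\le4e^2/120+\delta\le0.3 .
\]

\paragraph{Step 2: The population gradient.}
Each of the following three statements fails with probability at most $0.1$.
\begin{itemize}
\item $\norm{\bar z-\theta}\le\sqrt{10d/N}$. This is Markov's inequality.
\item $\|\hat\theta-\theta\|\ge c\sqrt{d/N}$. Given the records, $\theta$ is Gaussian with variance at least $1/(2N)$ per coordinate. A ball of this radius thus has probability at most $(2ec^2)^{d/2}$.
\item Both initial gaps, $G^2\norm\theta^2/(2Ld)$ and $G^2\norm{\bar z}^2/(2Ld)$, are at most $\Delta$. Their sum has mean at most $3G^2\omega^2/(2L)\le\Delta/10$.
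\end{itemize}
With probability at least $0.4$, all three hold and $\|\hat\theta-\bar z\|\ge t$. On this event,
\[
\|\hat\theta-\theta\|\ge\max\big\{c\sqrt{d/N},\ t-\sqrt{10d/N}\big\},
\]
which is at least a constant times $t+\sqrt{d/N}$. Some fixed value of $\theta$ attains probability at least $0.4$. \qed

\subsection{Proof of Theorem~\ref{thm:erm}}
Use a single group and the values of $K$ and $H$ from Section~\ref{sec:gd}. In \eqref{eq:choice} take $s=\sqrt J\sigma$ instead, and again set $\alpha=(J+1)\tau G$. Then $G/N\le\alpha\le CG\Lambda^3\rho$. Let $\cA$ split its input as in Lemma~\ref{lem:split} and run method \eqref{eq:gd} with \algname{Reuse-Avg}, as in Algorithm~\ref{alg:main}. The algorithm outputs \algname{Release}$(\cA)$, which is private by Theorem~\ref{thm:privacy}.

Consider $\cA(\bar z_\emptyset+\sigma g)$ and condition on the data. Apply Theorem~\ref{thm:reuse} with $\bar z_\emptyset$ in the role of $\theta$. Except with probability $\delta^4$, every answer is within $(J+\frac12)\tau$ of $\ip a{\bar z_\emptyset}$.

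Let $\bar z$ be the average of all records. The difference $\bar z_\emptyset-\bar z$ is a linear combination of the records whose coefficients sum to $0$. Their squares sum to $r/(N(N-r))\le2r/N^2$. There are at most $d|\cX|$ normalized rows $a$, and $2d|\cX|e^{-2H}\le\delta^4$. By Lemma~\ref{lem:tensor} and a union bound, except with probability $\delta^4$ all of these rows satisfy
\[
|\ip{a}{\bar z_\emptyset-\bar z}|\le\sqrt{8rH}/N\le\sigma\sqrt\ell\le\tau/2 .
\]
So the output of $\cA$ is $\alpha$-valid for $\hat f$ except with probability $2\delta^4$. By Theorem~\ref{thm:utility}, the released output is $\alpha$-valid except with probability $10\delta^2\le\delta$. Lemma~\ref{lem:descent}, applied to $\hat f$, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:local}}
Each client sends the average of $\clip_B(z)$ over its records, plus Gaussian noise with standard deviation
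\[
\sigma_0=\frac{4B\sqrt{\log(1.25/\delta)}}{m\epsilon}
\]
per coordinate. The average has sensitivity $2B/m$. For $\epsilon<1$, the Gaussian mechanism is $(\epsilon,\delta)$-DP whenever its standard deviation exceeds $\sqrt{2\log(1.25/\delta)}/\epsilon$ times the sensitivity \cite[Theorem~A.1]{dr}. So each message is private.

The average of the messages has law $\cN(\bar z,\sigma_0^2I/n)$. The server splits it by Lemma~\ref{lem:split} and runs method \eqref{eq:gd} with \algname{Reuse-Avg}. It uses $Q=dK$, $\beta=\delta$, $s=\sigma_0\sqrt{J/n}$ and $\alpha=(J+1)\tau G$. Then
\[
\frac GN\le\alpha\le\frac{CGB\Lambda^{5/2}}{\sqrt n\,m\,\epsilon}.
\]
Theorem~\ref{thm:reuse} and Lemma~\ref{lem:descent} give the stated accuracy. On the event of Proposition~\ref{prop:decay} there are fewer than $Q$ corrections, which gives the bound on the running time. \qed

\end{document}
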